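# Matching a Sparse Block Model to an Adversarially Edited Copy with a Few Community Labels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Community labels help an attacker to deanonymize a randomly subsampled network. We ask whether a publisher can remove this advantage by editing the edges deliberately. The attacker holds a stochastic block model graph with $2\le K\le n^{\alpha}$ equal communities ($\alpha<1$), comparable edge probabilities $p\ge q$, and average degree between order $\log n$ and $n^{o(1)}$. The published labeled graph is *arbitrary*, subject only to having normalized edge overlap at least a constant $s$ with the attacker's graph. Let $\kappa=(p+(K-1)q)^2/(p^2+(K-1)q^2)$, which equals $K$ when $p=q$.

If $s$ exceeds $\kappa^{-1/4}$ by a fixed margin, a seedless polynomial-time algorithm identifies a positive expected fraction of the users. When $K\to\infty$, this fraction can be made arbitrarily close to $s^2$, which is information-theoretically optimal whenever $1/s^2$ is an integer. Above the connectivity threshold, we identify every user if the labels are intact and each user loses and gains at most a fraction $\varepsilon$ of its edges, with $\varepsilon$ below $\min\{1/2,1-\kappa^{-1/4}\}$ by a fixed margin. The constant $1/2$ is optimal.

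## 1 Introduction

In network deanonymization, an attacker holds an auxiliary graph $G_1$ with known identities and tries to match its vertices to those of a published graph $G_2$. Singhal, Cullina and Kiyavash [1] studied the value of side information for this task. They showed that, with polynomially many known communities and a large enough logarithmic degree, users can be recognized by their numbers of neighbors in each community. They also raised the problem of designing mechanisms that mitigate such side information.

In their model, as in most of the subsequent theory, the two graphs differ by independent random noise. A publisher can choose its edits much more carefully. For example, when the number of communities is bounded, changing a vanishing fraction of the edges makes almost all members of a community have the same degree vector (Remark 1). Guarantees for random noise therefore leave open whether a well-designed anonymization resists efficient attacks.

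**Contributions.** We give attacks that work against all anonymization mechanisms of sufficient fidelity at once, including mechanisms that know the attack and have unlimited computing power. The graph $G_1$ is a sparse block model with equal communities and comparable edge probabilities, as specified in (1). The *fidelity* of $G_2$ is the number of common edges divided by the geometric mean of the two edge counts. The number $\kappa\in(1,K]$, defined in (2), is the effective number of communities.

First, fix $\theta<s$ with $\liminf\theta^4\kappa>1$. From every release of fidelity at least $s$, a polynomial-time algorithm identifies an expected fraction of the users that is at least
$$\Big(\frac{s-\theta}{1-\theta}\Big)^2$$
minus an arbitrarily small constant (Theorem 2). For $p=q$, one bit of side information per user thus overcomes an arbitrary rewiring of 15% of the edges. Any constant fidelity is overcome by a constant number of labels. We know of no earlier polynomial-time guarantee for matching sparse random graphs under a constant fraction of adversarial edge edits.

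Second, suppose that the average degree is at least $(1+c)\log n$, the labels are intact, and each user loses and gains at most a fraction $\varepsilon<\min\{1/2,1-\theta\}$ of its edges. Then all users are identified in polynomial time (Theorem 3).

Third, we prove three limits (Theorem 4). The limiting fraction $s^2$ is optimal when $1/s^2$ is an integer, and the constant $1/2$ is optimal. Moreover, for fixed $K$ and $p=q$, an efficient attack with $s^2K<0.338$ would break the conjectured computational threshold for matching Erdős–Rényi graphs. We do not determine the exact computational threshold, and the range between orders $K^{-1/2}$ and $K^{-1/4}$ remains open.

Section 2 reviews related work, and Section 3 gives the model. The algorithms are analyzed in Section 4 and the limits in Section 5. Section 6 concludes.

## 2 Literature Review

Pedarsani and Grossglauser [2] introduced the model in which two graphs are independently subsampled from a random parent, with retention probability $s$. Yartseva and Grossglauser [3] analyzed percolation from seeds in this model, and Mossel and Xu [4] reduced the number of seeds to a small power of $n$ in sparse graphs. Without seeds, Mao, Rudelson and Tikhomirov [5] handled a small constant noise level. Mao, Wu, Xu and Yu [6] handled every $s^2$ above Otter's constant, which is about $0.338$, and Cheng, Wang and Ying [7] recently gave a near-quadratic algorithm above this threshold. Below it, Ding, Du and Li [8] and Li [9] gave low-degree evidence of hardness for sparse graphs.

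For block models, Yang, Shin and Chung [10] used known communities to match graphs of high constant correlation. Chai and Rácz [11] matched two-community models above Otter's threshold. Like [1], these works assume independent noise.

The closest work on adversarial noise is by Ameen and Hajek [12], who studied the statistical limits with corrupted nodes, and by Li [13]. Li's polynomial-time algorithm matches dense Gaussian matrices when the corruption is confined to a principal minor of side $o(n/\log^{20}n)$. In our setting, the graphs are sparse and a constant fraction of the edges at every vertex may be changed, but we require labels. For worst-case graphs, O'Donnell, Wright, Wu and Zhou [14] showed that robust isomorphism is hard under Feige's random 3XOR hypothesis. They also proved that random graphs are robustly asymmetric, and our Lemma 1(c) is a statement of that kind.

Several of our tools have precedents. Penalizing the norm of a relaxed solution comes from list-decodable regression [15, 16]. Composing a solution with its transpose is the argument behind the Johnson bound, and is related to Pisier's work on quantum expanders [17]. Matrices of self-avoiding paths were used for community detection by Massoulié [18], and we bound ours by the trace method of Füredi and Komlós [19]. Our percolation step adapts [1, 3], and our last step is an iterative refinement in the spirit of [5]. The new ingredient is a spectral bound for pairs of equally labeled paths. It concerns $G_1$ alone, yet it controls a matching relaxation for every $G_2$.

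## 3 The Graph Matching Problem

### 3.1 Stochastic Block Model

Let $V=[n]$, and let $C:V\to[K]$ divide $V$ into communities of size $m=n/K$. In $G_1=(V,E_1)\sim\mathrm{SBM}(n,p,q,K)$, edges appear independently, with probability $p$ inside communities and $q$ between them. Throughout, for constants $b>0$, $c_0\ge1$ and $\alpha\in(0,1)$, we assume
$$\frac{b\log n}{n}\le q\le p\le c_0q,\qquad np=n^{o(1)},\qquad 2\le K\le n^\alpha. \tag{1}$$
This includes the regime of [1].

Put $d=m(p+(K-1)q)$, so that $b\log n\le d\le np\le c_0d$. Let $P$ be the $K\times K$ stochastic matrix with diagonal entries $mp/d$ and other entries $mq/d$. Define
$$\kappa=\Big(\sum_l P_{kl}^2\Big)^{-1}=\frac{(p+(K-1)q)^2}{p^2+(K-1)q^2}. \tag{2}$$
Then $1+(K-1)/c_0\le\kappa\le K$. We write $A$ for the adjacency matrix of $G_1$ and $d_i$ for the degree of $i$. "With high probability" refers to $G_1$, as $n\to\infty$.

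**Lemma 1.** *Let $\Gamma=\max\{6,c_0,3/b\}$ and $\Delta=\Gamma d$. For every fixed $r$, the following hold with high probability.*

*(a) All degrees are at most $\Delta$, and $\sum_i|d_i-d|=o(nd)$.*

*(b) Distinct vertices have at most two common neighbors. For all but $\sqrt n$ vertices, the ball of radius $r$ induces a tree.*

*(c) For all partial injections $f,f'$ from $V$ to $V$ such that $f$ has no fixed point, at most $22n$ ordered pairs $(i,j)$ satisfy both $ij\in E_1$ and $f(i)f'(j)\in E_1$.*

*Proof.* Part (a) follows from the Chernoff bound $\Pr(d_i\ge\Gamma d)\le2^{-\Gamma d}$ and from $\mathbb E|d_i-d|\le\sqrt d+p$.

For (b), the expected number of copies of $K_{2,3}$ is at most $n^5p^6=o(1)$. A ball of radius $r$ that is not a tree contains a cycle of length at most $2r+1$. The expected number of such cycles is $n^{o(1)}$, and by (a) each is within distance $r$ of $n^{o(1)}$ vertices.

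For (c), fix $f,f'$ and suppose that more than $22n$ pairs qualify. At least $21n$ of them have $f(i)\ne j$, and each of these gives two distinct edges. An edge arises from at most four ordered pairs. Hence a greedy choice yields $3n$ ordered pairs with $6n$ distinct edges. This has probability at most $\binom{n^2}{3n}p^{6n}\le n^{-(3-o(1))n}$. There are at most $(n+1)^{2n}$ choices of $f,f'$. ∎

### 3.2 Problem Formulation

**Modeling the Publisher.** A *release* consists of a graph $G_2=(V',E_2)$ on $n$ vertices, labels $C':V'\to[K]$, and a hidden bijection $\pi:V\to V'$. All three may depend on $G_1$ in any way.

An edge $ij\in E_1$ is *kept* if $\pi(i)\pi(j)\in E_2$, $C'(\pi(i))=C(i)$ and $C'(\pi(j))=C(j)$. Let $H$ be the graph of kept edges on $V$. The *fidelity* of the release is
$$\frac{|E(H)|}{\sqrt{|E_1||E_2|}}.$$
Rewiring a fraction $\varepsilon$ of the edges gives fidelity $1-\varepsilon$. The subsampling model of [1] with parameter $s$ has fidelity $s+o(1)$. Labels may be falsified, but the affected edges then count as lost.

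We write $h_i$ for the degree of $i$ in $H$, and $e_H(T)$ for the number of edges of $H$ inside $T$. We write $D_u$ for the degree of $u$ in $G_2$, and abbreviate $D_{\pi(i)}$ to $D_i$. Note that $h_i\le\min\{d_i,D_i\}$.

**Modeling the Attacker.** The attacker knows $(G_1,C)$, $(G_2,C')$ and the numerical parameters, and has no seeds. It outputs a bijection $\hat\pi$. User $i$ is *identified* if $\hat\pi(i)=\pi(i)$.

*Remark 1.* For fixed $K$, community degree vectors can be erased at fidelity $1-o(1)$. For each pair of communities $k,l$, set the target degree $\lceil dP_{kl}+d^{2/3}\rceil$ and delete the edges of this block at vertices above the target. Then join nonadjacent vertices below the target, within the block, for as long as possible. With high probability this changes $o(nd)$ edges. At the end, vertices below the target on opposite sides of a block are adjacent (inside a community, they form a clique), so there are only $O(d)$ of them. The degree vector of every other vertex is determined by its label.

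## 4 Graph Matching Algorithms for Arbitrary Releases

Fix $\theta\in(0,1)$ with
$$\liminf_{n\to\infty}\theta^4\kappa>1, \tag{3}$$
and a constant $\kappa_0$ with $\theta^{-4}<\kappa_0<\liminf\kappa$.

The attack compares the label sequences along paths of a large constant length $\ell$. The idea is as follows. Two typical matchings that each explain a share $s^\ell$ of the paths of $G_2$ compose to a self-matching of $G_1$ that explains a share $s^{2\ell}$ of its paths. We show that a self-matching far from the identity, even a relaxed one, explains at most about $\kappa^{-\ell/2}$. When $s^4\kappa>1$, every good relaxed solution must therefore put substantial weight on a few pairs.

### 4.1 Community Path Vectors

A *path* has distinct vertices, whereas a *walk* may repeat them. The *word* of a walk is its sequence of labels. Fix $\ell\ge2$. For $i,j\in V$ and $w\in[K]^{\ell+1}$, let $\mathbf a_{ij}(w)$ be the number of paths in $G_1$ from $i$ to $j$ with word $w$.

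The graph $G_2$ may be very irregular, so we normalize its vectors. For a walk $\omega=(u_0,\dots,u_\ell)$ in $G_2$, put
$$\mathrm{wt}(\omega)=\prod_{r=1}^{\ell-1}D_{u_r}^{-1/2},\qquad \mathbf b_{uv}(w)=\Big(\sum_\omega \mathrm{wt}(\omega)^2\Big)^{1/2},$$
where the sum is over walks from $u$ to $v$ with word $w$. Summing over the steps, starting with the last, gives
$$\sum_{u,v}\|\mathbf b_{uv}\|^2=2|E_2|. \tag{4}$$

Let $\bar A=A-\mathbb EA$. For a path $\omega$ in the complete graph on $V$, let $\bar A_\omega$ be the product of the entries of $\bar A$ along $\omega$, and use the same notation for other matrices. Define a symmetric matrix indexed by $V\times V$:
$$Q_{ii',jj'}=\sum_{\omega,\omega'}\bar A_\omega\bar A_{\omega'}.$$
Here $\omega$ runs from $i$ to $j$ and $\omega'$ from $i'$ to $j'$. The two paths have length $\ell$, are vertex-disjoint, and have the same word.

**Lemma 2.** *There is a constant $c_1=c_1(b,\alpha,\kappa_0)$ such that, for every fixed $\ell$, with high probability*
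$$\|Q\|_{\mathrm{op}}\le c_1(\ell+1)^6\kappa_0^{-\ell/2}d^\ell .$$

*Proof.* Put $\lambda=d/\sqrt{\kappa_0}$, $t=\lfloor(\log m)/12\rfloor$ and $c_2=\max\{1,\sqrt{\kappa_0}/b\}$. For large $n$ we have $\lambda\ge1$, $4t\le c_2\lambda$ and $4^{4t}\le\sqrt m$.

The trace of $Q^{2t}$ is a sum over pairs of closed walks $\Omega,\Omega'$ with the same word. Each walk consists of $2t$ paths of length $\ell$, which we call *blocks*, and simultaneous blocks are disjoint. Let $F$ be the graph of traversed edges.

A term has expectation zero unless every edge of $F$ is traversed at least twice in total. In that case its expectation is at most $\prod_{ij\in E(F)}\mathbb EA_{ij}$ in absolute value. We group these terms by *shape*, that is, up to renaming the vertices and without regard to labels.

*The contribution of one shape.* Let $F$ have $v$ vertices, $e$ edges, and cycle space of dimension $z$. It has at most two components, so $v-e\le2-z$. The shape contributes at most
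$$m^v(d/m)^e\sum_{\phi}\prod_{ij\in E(F)}P_{\phi(i)\phi(j)},$$
where $\phi:V(F)\to[K]$ satisfies $\phi(\Omega_r)=\phi(\Omega'_r)$ at every time $r$.

Identify $\Omega_r$ with $\Omega'_r$ for all $r$. This gives a connected multigraph. Simultaneous steps use distinct edges of $F$, and these become parallel. Hence every class of parallel edges or loops has some size $j\ge2$. For such $j$,
$$\sum_lP_{kl}^j\le\Big(\sum_lP_{kl}^2\Big)^{j/2}\le\kappa_0^{-j/2}.$$
Choose a spanning tree of classes. Bound the factor of each other class by $\kappa_0^{-j/2}$, and then sum over the labels from the leaves inward. The sum over $\phi$ is at most $K\kappa_0^{-e/2}$. Thus the shape contributes at most
$$Km^{2-z}\lambda^e. \tag{5}$$

*Skeletons.* Repeatedly delete leaves of $F$ other than the two starting vertices, and call the result the *skeleton* $S$. Its cycle space also has dimension $z$. A *junction* is a starting vertex or a vertex of degree at least three in $S$. All other vertices of $S$ have degree two.

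Since $\sum_{i\in V(S)}(\deg_S i-2)\le2z-2$, there are at most $2z+4$ junctions. They are joined by at most $3z+3$ chains of edges. Put $U=2t\ell+2$. Specifying the numbers of junctions and chains, and the ends and length of each chain, shows that there are at most $U^{11(z+1)}$ skeletons with marked starting vertices.

Two given vertices of $S$ are joined by at most $2^z$ paths, because the symmetric difference of two such paths lies in the cycle space. Now consider the paths in $S$ with a given first vertex and a given length. At most two of them meet no junction before their last vertex. Each of the others is determined by its last step out of a junction and by its part up to that junction. Their total number is therefore at most
$$2+(6z+6)2^z\le8\cdot4^z .$$

*Shapes with a given skeleton.* The graph $F$ consists of $S$ with trees hanging from it. A step in one of these trees is *up* if it goes toward $S$, and *down* otherwise. Read $\Omega$ and then $\Omega'$. Since a block is a path, it consists of the following parts, in order:

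1. $j_1$ up steps;
2. $j_2$ steps in $S$;
3. $j_3$ down steps on edges used earlier;
4. $j_4$ down steps on new edges.

There are at most $(\ell+1)^3$ choices of these four numbers. Given the numbers and the earlier blocks, the first and fourth parts are determined up to renaming. The second part has at most $8\cdot4^z$ choices.

Suppose $j_3\ge1$. The block that first used the last edge of the third part went down that edge and ended below it. Naming this earlier block determines the third part. So in all cases the third part has at most $c_2\lambda^{j_3}$ choices, since $4t\le c_2\lambda$.

We have $e=|E(S)|+\sum j_4$, where sums run over the $4t$ blocks. The walks are closed, so $\sum j_1=\sum(j_3+j_4)$. Every edge is used at least twice, so $\sum j_2\ge2|E(S)|$. Since there are $4t\ell$ steps in all, it follows that $e+\sum j_3\le2t\ell$. Therefore
$$\sum_{\text{shapes with skeleton }S}\lambda^e\le\big(8c_2(\ell+1)^34^z\big)^{4t}\lambda^{2t\ell}.$$

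Combining this with (5), for large $n$ we get
$$\mathbb E\operatorname{tr}Q^{2t}\le Km^2\big(8c_2(\ell+1)^3\big)^{4t}\lambda^{2t\ell}\sum_{z\ge0}U^{11(z+1)}m^{-z/2}\le n^3\big(8c_2(\ell+1)^3\big)^{4t}\lambda^{2t\ell}.$$
By Markov's inequality, $\|Q\|_{\mathrm{op}}\le n^{2/t}\,64c_2^2(\ell+1)^6\lambda^\ell$ with probability at least $1-1/n$. Finally, $n^{2/t}\le \exp(25/(1-\alpha))$ for large $n$. ∎

### 4.2 The Semidefinite Relaxation

Let $\mathcal K$ be the set of pairs $(x,M)$ with the following properties.

- The matrix $x$ is indexed by $V\times V'$, is nonnegative, and has all row and column sums at most one.
- The matrix $M$ has rows and columns indexed by $V\times V'$, and is symmetric, positive semidefinite and entrywise nonnegative.
- For all values of the free indices, $\sum_vM_{iu,jv}\le x_{iu}$ and $\sum_jM_{iu,jv}\le x_{iu}$.

We write $\|x\|$ for the Frobenius norm. The *score* of $M$ is
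$$\Psi(M)=\frac1{nd^{(\ell+1)/2}}\sum_{i,j,u,v}M_{iu,jv}\langle\mathbf a_{ij},\mathbf b_{uv}\rangle .$$
Put $\chi_\ell=2c_1(\ell+1)^6\kappa_0^{-\ell/2}$.

From now on, $G_1$ satisfies Lemma 1 with $r=2\ell$ and Lemma 2, and $n$ is large. The next lemmas are deterministic, and their error terms are uniform over releases. The first says that a large score forces $x$ to be concentrated.

**Lemma 3.** *If $2|E_2|\le\beta nd$, then every $(x,M)\in\mathcal K$ satisfies*
$$\Psi(M)^2\le\beta\big(\Gamma^\ell\|x\|^2/n+\chi_\ell\big).$$

*Proof.* Define
$$N_{ii',jj'}=\sum_{u,v}M_{iu,jv}M_{i'u,j'v},\qquad y=xx^{\mathsf T}.$$
If $M$ is the Gram matrix of vectors $\xi_{iu}$, then $N$ is the Gram matrix of the vectors $\sum_u\xi_{iu}\otimes\xi_{i'u}$. So $N$ is positive semidefinite. It is also nonnegative, and the constraints give
$$\sum_jN_{ii',jj'}\le y_{ii'},\qquad\sum_{j'}N_{ii',jj'}\le y_{ii'}. \tag{6}$$
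The symmetric matrix $y$ has row sums at most one and trace $\|x\|^2$. In particular, $\operatorname{tr}N\le n$.

By Cauchy–Schwarz and (4),
$$\Psi(M)^2\le\frac{2|E_2|}{n^2d^{\ell+1}}\sum_{u,v}\Big\|\sum_{i,j}M_{iu,jv}\mathbf a_{ij}\Big\|^2\le\frac{\beta}{nd^\ell}\sum_{i,i',j,j'}N_{ii',jj'}\langle\mathbf a_{ij},\mathbf a_{i'j'}\rangle. \tag{7}$$
The last inner product counts pairs of paths $\omega:i\to j$ and $\omega':i'\to j'$ in $G_1$ with the same word. We split the last sum according to whether the paths meet.

*Paths that meet.* The vertices $i$ whose ball of radius $2\ell$ is not a tree contribute at most $\sqrt n\,\Delta^{2\ell}=o(n)$. For any other $i$, both paths lie in this tree and are determined by their ends. Fix $i$ and $i'$. By (6), once one of the two paths is fixed, all choices of the other contribute at most $y_{ii'}$ together.

If $i'=i$, the contribution is therefore at most $\Delta^\ell y_{ii}$. If $i'\ne i$, the paths can meet only if $\omega$ starts toward $i'$ or $\omega'$ starts toward $i$. The contribution is then at most $2\Delta^{\ell-1}y_{ii'}$. Since $d\to\infty$, the total is at most $\Delta^\ell\|x\|^2+o(nd^\ell)$.

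*Disjoint paths.* If each indicator $A_\omega A_{\omega'}$ is replaced by $\bar A_\omega\bar A_{\omega'}$, the contribution becomes
$$\langle N,Q\rangle\le n\|Q\|_{\mathrm{op}}\le\chi_\ell nd^\ell/2 .$$
To bound the change, let $J$ be the all-ones matrix and put $A^+=A+pJ$. Expanding the products gives
$$|A_\omega A_{\omega'}-\bar A_\omega\bar A_{\omega'}|\le(A^+_\omega-A_\omega)A^+_{\omega'}+A^+_\omega(A^+_{\omega'}-A_{\omega'}).$$
The right side is nonnegative, so we may sum it over all pairs of walks. Both $A$ and $pJ$ have row sums at most $\Delta$. Hence each entry of $(A^+)^\ell-A^\ell$ is at most $p(2\Delta)^\ell$, and the entries of $(A^+)^\ell$ sum to at most $n(2\Delta)^\ell$. By (6), the sum of $N_{ii',jj'}$ over $(i,j)$, or over $(i',j')$, is at most one. The change is thus at most $2np(2\Delta)^{2\ell}=n^{o(1)}$.

Substituting both bounds into (7) proves the lemma. ∎

The next lemma says that every well-preserved set of users gives a large score. For $T\subseteq V$, let $x_T$ be the indicator matrix of $\{(i,\pi(i)):i\in T\}$, and let $(M_T)_{iu,jv}=(x_T)_{iu}(x_T)_{jv}$. Then $(x_T,M_T)\in\mathcal K$.

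**Lemma 4.** *Fix $\eta>0$. If $2e_H(T)>\theta\sum_{i\in T}\sqrt{dD_i}+\eta nd$, then $\Psi(M_T)\ge\eta\theta^\ell$.*

*Proof.* Write $e=e_H(T)$. Give each walk of length $\ell$ in $H[T]$ the weight of its image in $G_2$. A path in $H[T]$ and its image have the same word. Therefore $nd^{(\ell+1)/2}\Psi(M_T)$ is at least the total weight of these paths.

We use the Mulholland–Smith inequality [20]: for a symmetric nonnegative matrix $Y$ and a nonnegative vector $\xi$,
$$(\xi^{\mathsf T}Y^\ell\xi)(\xi^{\mathsf T}\xi)^{\ell-1}\ge(\xi^{\mathsf T}Y\xi)^\ell.$$
On the non-isolated vertices of $H[T]$, take $\xi_i=D_i^{1/4}$. Take $Y_{ij}=(D_iD_j)^{-1/4}$ on edges and $Y_{ij}=0$ elsewhere. Then $\xi^{\mathsf T}Y\xi=2e$, and $\xi^{\mathsf T}Y^\ell\xi$ is the total weight of all walks. By the hypothesis, this weight is at least $2e(\theta\sqrt d)^{\ell-1}$.

It remains to remove the walks that are not paths. The first step has $2e$ choices. At a later step from a vertex $i$, all choices together have weight at most $h_i/\sqrt{D_i}\le\sqrt\Delta$. The choices that return to an earlier vertex have weight at most $\ell$. So the walks that are not paths have total weight at most $2e\,\ell^2\Delta^{(\ell-2)/2}$. Hence
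$$\Psi(M_T)\ge\frac{2e}{nd}\big(\theta^{\ell-1}-o(1)\big)\ge\eta\theta^\ell.\qquad∎$$

### 4.3 Percolation on Candidate Lists

We now compute bounded lists of candidates. Given $\beta\ge1$ and $\gamma\in(0,1)$, set $\eta=\gamma/(4+2(2+\beta)\Gamma)$. Since $\kappa_0\theta^4>1$, we can fix $\ell\ge2$ with $\beta\chi_\ell\le(\eta\theta^\ell/4)^2$. Put
$$\sigma=\eta\theta^\ell,\qquad\Lambda=\beta\Gamma^\ell/\sigma,\qquad\delta=\sigma/(8\Lambda),\qquad R=\lceil1/\eta\rceil .$$
Finally, let $B_0=\lceil1/\delta\rceil$, $B_{t+1}=B_t+\lceil2B_t/\eta^2\rceil$ and $B=\lceil B_R/\eta\rceil$. None of these numbers depends on $n$.

**Algorithm 1** (Candidate Lists)

1. Let $(x^*,M^*)$ maximize $\Psi(M)-\Lambda\|x\|^2/(2n)$ over $\mathcal K$. Compute $\tilde x$ with $\|\tilde x-x^*\|\le\delta$.
2. Set $L_0=\{(i,u):\tilde x_{iu}\ge2\delta\}$.
3. For $t=0,\dots,R-1$, let $Y_u=\{j:(j,v)\in L_t\text{ for some }v\text{ with }uv\in E_2\}$. Obtain $L_{t+1}$ from $L_t$ by adding every $(i,u)$ such that $D_u\le d/\eta$ and $i$ has at least $\eta d$ neighbors in $Y_u$.
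4. Remove from $L_R$ all pairs of each $i\in V$ that lies in more than $B$ pairs. Return the remaining set $L$.

The algorithm runs in polynomial time. The convex set $\mathcal K$ is bounded and contains a ball of inverse-polynomial radius around $x=J/(2n)$, $M=(I+J)/n^4$. The ellipsoid method therefore finds a feasible point whose value is within $\Lambda\delta^2/(2n)$ of the optimum [21]. By strong concavity in $x$, this point supplies $\tilde x$.

**Theorem 1.** *Assume (1) and (3), and fix $\beta\ge1$ and $\gamma\in(0,1)$. With high probability, the following holds simultaneously for all releases with $2|E_2|\le\beta nd$. Every vertex of $V$ or $V'$ lies in at most $B$ pairs of $L$. Moreover, there is a set $T\subseteq V$ such that $(i,\pi(i))\in L$ for all $i\notin T$, and*
$$2\,\big|\{\text{edges of }H\text{ meeting }T\}\big|\le\theta\sum_{i\in T}\sqrt{d_iD_i}+\gamma nd. \tag{8}$$

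*Proof.* We first show that each $u\in V'$ lies in at most $B_t$ pairs of $L_t$. For $t=0$, this holds because $x^*\ge\delta$ on $L_0$. If it holds for $t$ and $D_u\le d/\eta$, then $|Y_u|\le B_td/\eta$. Suppose that $r=\lceil2B_t/\eta^2\rceil$ vertices each had at least $\eta d$ neighbors in $Y_u$. Lemma 1(b) would give $|Y_u|\ge r\eta d-r^2>B_td/\eta$, a contradiction. This completes the induction. Step 4 then ensures the bound $B$ on both sides, and it affects at most $\eta n$ vertices of $V$.

Next, Lemma 3 and the choice of constants give
$$\Psi(M^*)\le\sqrt{\beta\Gamma^\ell}\,\frac{\|x^*\|}{\sqrt n}+\frac\sigma4\le\frac\Lambda n\|x^*\|^2+\frac\sigma2 .$$
Let $T_t=\{i:(i,\pi(i))\notin L_t\}$. For $i\in T_t$ we have $x^*_{i\pi(i)}<3\delta$. First-order optimality of $(x^*,M^*)$ yields
$$\Psi(M_{T_t})\le\Psi(M^*)+\frac\Lambda n\langle x^*,x_{T_t}-x^*\rangle\le\frac\sigma2+3\Lambda\delta<\sigma .$$
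By Lemma 4, for every $t$,
$$2e_H(T_t)\le\theta\sum_{i\in T_t}\sqrt{dD_i}+\eta nd. \tag{9}$$

The sets $T_t$ decrease, so some $t<R$ has $|T_t\setminus T_{t+1}|\le\eta n$. At most $\beta\eta n$ vertices have $D_i>d/\eta$. By Step 3, every other vertex of $T_{t+1}$ has fewer than $\eta d$ neighbors in $H$ outside $T_t$.

Let $T$ consist of $T_t$ and the vertices affected by Step 4. The number of edges of $H$ meeting $T$ is at most
$$e_H(T_t)+\eta nd+(2+\beta)\eta n\Delta .$$
Finally, replacing $d$ by $d_i$ under the square root in (9) changes the sum by at most
$$\Big(\sum_i|d_i-d|\Big)^{1/2}(\beta nd)^{1/2}=o(nd).$$
The choice of $\eta$ now gives (8). ∎

Thus a substantial share of the kept edges can escape the lists only within a set of users whose own fidelity is at most about $\theta$.

### 4.4 Matching a Constant Fraction of the Users

An *explanation* of an oriented edge $(u,v)$ of $G_2$ is an oriented edge $(i,j)$ of $G_1$ with $(i,u),(j,v)\in L$. If $(u,v)$ has exactly one explanation $(i,j)$, it casts a *vote* for $(i,u)$. Let $r_i$ be the number of neighbors $j$ of $i$ in $H$ such that $(\pi(i),\pi(j))$ votes for $(i,\pi(i))$.

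**Lemma 5.** *With $L$ and $T$ as in Theorem 1, $\sum_ir_i\ge2e_H(V\setminus T)-44B^2n$.*

*Proof.* An oriented edge $(i,j)$ of $H[V\setminus T]$ explains $(\pi(i),\pi(j))$. We count the cases in which there is a second explanation.

The relation $\{(i,i'):(i',\pi(i))\in L\}$ is a bipartite graph of maximum degree at most $B$. By König's edge-coloring theorem, it is the union of $B$ partial injections $f_1,\dots,f_B$. A second explanation has the form $(f_k(i),f_l(j))$, where $f_k(i)\ne i$ or $f_l(j)\ne j$. For each $k,l$ and each of these two alternatives, remove the fixed points of the relevant map. Lemma 1(c) then bounds the number of such $(i,j)$ by $22n$. ∎

**Algorithm 2** (Matching by Votes, with parameters $s$ and $\tau$)

1. Run Algorithm 1 with $\beta=2/s^2$ and a sufficiently small $\gamma=\gamma(s,\theta,\tau)$.
2. Let $g_{iu}$ be the minimum of $d$ and the number of votes for $(i,u)$. Put $X=2\sqrt{|E_1||E_2|}$.
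3. Find the doubly stochastic matrix $\hat x$ of least norm with $\langle g,\hat x\rangle\ge\tau X$.
4. Sample $\hat\pi$ from a Birkhoff–von Neumann decomposition of $\hat x$.

**Theorem 2.** *Assume (1) and (3). Fix $s\in(\theta,1]$ and $0<\tau<(s-\theta)/(1-\theta)$. With high probability, the following holds simultaneously for all releases of fidelity at least $s$. Algorithm 2 runs in polynomial time and identifies at least $(\tau^2-o(1))n$ users, in expectation over its own randomness.*

*Proof.* Since $|E(H)|\le\min\{|E_1|,|E_2|\}$, the fidelity assumption gives $s^2|E_1|\le|E_2|\le|E_1|/s^2$. Also $2|E_1|=(1+o(1))nd$. Hence Theorem 1 applies, and $X\ge snd/2$. Put
$$s'=\frac{2e_H(V\setminus T)}X,\qquad\nu=\frac1X\sum_{i\in T}\sqrt{d_iD_i}.$$
Because $h_i\le\sqrt{d_iD_i}$, Cauchy–Schwarz gives $s'+\nu\le1$. By (8),
$$s\le s'+\theta\nu+2\gamma/s\le s'+\theta(1-s')+2\gamma/s .$$
For small enough $\gamma$, it follows that $s'$ exceeds $\tau$ by a positive constant.

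Let $x_V$ be the permutation matrix of $\pi$. Since $r_i\le d_i$, Lemmas 1(a) and 5 give
$$\langle g,x_V\rangle\ge\sum_i\big(r_i-|d_i-d|\big)\ge s'X-o(nd)\ge\tau X .$$
So $x_V$ is feasible for the convex quadratic program in Step 3.

There are at most $2|E_2|$ votes, so $\|g\|^2\le2|E_2|d$. The least-norm point $\hat x$ of a convex set satisfies $\langle\hat x,x\rangle\ge\|\hat x\|^2$ for every $x$ in the set. The expected number of identified users is therefore
$$\langle\hat x,x_V\rangle\ge\|\hat x\|^2\ge\frac{\tau^2X^2}{2|E_2|d}=(\tau^2-o(1))n .\qquad∎$$

If $K\to\infty$, as in [1], then (3) holds for every $\theta\in(0,1)$. The guaranteed fraction is then arbitrarily close to $s^2$. For any $K\ge2$, it tends to one as $s\to1$. In particular, the defense in Remark 1 protects almost nobody.

### 4.5 Matching All the Users

A bound on the total number of edits does not allow exact matching, since the publisher can isolate a few users. We therefore consider bounds at each vertex. A release is *$\varepsilon$-local* if all labels are unchanged and, for every $i$,
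$$h_i\ge(1-\varepsilon)d_i,\qquad D_i-h_i\le\varepsilon d_i .$$
The publisher still chooses freely which edges to delete and insert. Below, $N_1$ and $N_2$ denote neighborhoods in $G_1$ and $G_2$.

**Algorithm 3** (Exact Matching)

1. Run Algorithm 1 with $\beta=2$ and a sufficiently small constant $\gamma$.
2. For each $u\in V'$, let $\varphi_0(u)$ be a vertex $i$ that maximizes the number of votes for $(i,u)$.
3. For $t=0,\dots,\lceil\log_2n\rceil$ and each $u\in V'$, let $\varphi_{t+1}(u)$ be a vertex $j$ that maximizes $|N_1(j)\cap\varphi_t(N_2(u))|$.
4. Return the inverse of the last map.

**Theorem 3.** *Assume (1), (3), and $d\ge(1+c)\log n$ for a constant $c>0$. Fix $0\le\varepsilon<\min\{1/2,1-\theta\}$. With high probability, simultaneously for all $\varepsilon$-local releases, Algorithm 3 returns $\pi$ in polynomial time.*

*Proof.* We use two more properties that hold with high probability. By the Chernoff bound, $\min_id_i\ge c'd$ for a constant $c'=c'(c)>0$. Also $\|\bar A\|_{\mathrm{op}}=O(\sqrt d)$. Indeed, a graph with independent edges of probabilities at most $p$, where $np=\Omega(\log n)$, satisfies $\|A-\mathbb EA\|_{\mathrm{op}}=O(\sqrt{np})$ with high probability [22, Theorem 5.2]. The implied constants below do not depend on $\gamma$.

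Locality gives $2|E_2|\le2nd$, so Theorem 1 applies. It also gives $D_i\le h_i/(1-\varepsilon)$, and hence $\sqrt{d_iD_i}\le h_i/(1-\varepsilon)$. From (8),
$$\Big(1-\frac\theta{1-\varepsilon}\Big)\sum_{i\in T}h_i\le\gamma nd .$$
By Lemma 5, it follows that $\sum_i(h_i-r_i)=O(\gamma nd)$ for large $n$.

Let $W_t=\{i:\varphi_t(\pi(i))\ne i\}$. The oriented edges leaving $\pi(i)$ cast at most $D_i$ votes. Thus $i\in W_0$ implies $r_i\le D_i/2$, and then
$$h_i-r_i\ge(1/2-\varepsilon)d_i\ge(1/2-\varepsilon)c'd .$$
Consequently $|W_0|=O(\gamma n)$.

Now let $w_i=|N_1(i)\cap W_t|$, and consider Step 3 at $u=\pi(i)$. The candidate $i$ scores at least $(1-\varepsilon)d_i-w_i$. By Lemma 1(b), any other candidate scores at most $2+w_i+\varepsilon d_i$. So $i\in W_{t+1}$ implies $w_i\ge\mu d$, where $\mu=(1/2-\varepsilon)c'/2$.

Choose $\gamma$ so that $|W_0|\le\mu n/(2c_0)$. Whenever $W_t$ obeys this bound, every entry of $(\mathbb EA)\mathbf 1_{W_t}$ is at most $\mu d/2$. Therefore
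$$|W_{t+1}|(\mu d/2)^2\le\|\bar A\mathbf 1_{W_t}\|^2=O(d)\,|W_t| .$$
For large $n$ this gives $|W_{t+1}|\le|W_t|/2$. By induction, the last set is empty. ∎

For $p=q$, two communities allow $\varepsilon=0.15$, and sixteen communities allow every fixed $\varepsilon<1/2$.

## 5 Limits of the Attack

We now compare these guarantees with what any attacker could achieve.

**Theorem 4.** *Assume (1).*

*(a) For every fixed integer $r\ge1$, there is a randomized release with unchanged labels and fidelity at least $r^{-1/2}$ against which every attacker, efficient or not, identifies at most $(1/r+o(1))n$ users in expectation.*

*(b) Suppose $d\ge(1+c)\log n$ for a constant $c>0$, and fix $\varepsilon>1/2$. With high probability, there are two $\varepsilon$-local releases with the same $(G_2,C')$ and different hidden bijections.*

*(c) Let $K$ be fixed and $p=q$. Suppose that, with high probability, a polynomial-time algorithm identifies $\Omega(n)$ users in expectation from every release with unchanged labels and fidelity at least $s$. Fix $\rho\in(s\sqrt K,1]$. Then a polynomial-time algorithm correctly matches $\Omega(m)$ vertices in expectation between two independent $\rho$-subsamples of $G(m,p/\rho)$, one of which is randomly relabeled.*

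*Proof.* (a) Let $V'$ be a labeled copy of $V$. Choose independent uniform label-preserving bijections $\pi_1,\dots,\pi_r:V\to V'$. Publish $G_2=\bigcup_k\pi_k(G_1)$, with $\pi=\pi_1$. All edges are kept and $|E_2|\le r|E_1|$, so the fidelity is at least $r^{-1/2}$.

Regard bijections as sets of pairs. The attacker's input is symmetric in $\pi_1,\dots,\pi_r$, and $\mathbb E|\pi_k\cap\pi_l|=K$ for $k\ne l$. Hence
$$r\,\mathbb E|\hat\pi\cap\pi_1|=\mathbb E\sum_k|\hat\pi\cap\pi_k|\le n+\binom r2K=(1+o(1))n .$$

(b) Since $m/\Delta^3\to\infty$, some community contains vertices $i,j$ of equal degree at distance greater than two. Exchange $\lfloor d_i/2\rfloor$ neighbors of $i$ with as many neighbors of $j$, and publish the result. Take the hidden bijection to be either the identity or the transposition of $i$ and $j$. In both cases, $i$ and $j$ each lose and gain at most $\lceil d_i/2\rceil$ edges, and every other vertex loses and gains at most one. The minimum degree tends to infinity, so both releases are $\varepsilon$-local.

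(c) Given a correlated pair, generate $K-1$ further independent pairs, and put the $K$ pairs in uniformly random order. Use the first graphs of the pairs as the communities of $G_1$, and add independent edges between communities with probability $q$. Let $G_2$ be the disjoint union of the second graphs, with the corresponding labels.

Then $G_1$ has the required distribution. With high probability, $|E_2|\sim|E_1|/K$ and $|E(H)|\sim\rho|E_2|$. The fidelity therefore tends to $\rho/\sqrt K>s$. Run the assumed algorithm. The position of the given pair is independent of the resulting instance, so this pair receives a $1/K$ share of the correct matches in expectation. ∎

If $s^2K$ is below Otter's constant, we can take $\rho^2$ below it as well. Part (c) would then solve a problem that is hard under the form of the low-degree conjecture used in [9]. Subject to that hardness, the number of labels needed for an efficient attack at small fidelity $s$, when $p=q$, lies between orders $s^{-2}$ and $s^{-4}$.

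## 6 Conclusions

In the block models satisfying (1), no method of editing edges prevents efficient deanonymization if its fidelity exceeds $\kappa^{-1/4}$ by a fixed margin. Equalizing community degrees does not help, because the label sequences along paths still reveal the users. When $K\to\infty$ and $1/s^2$ is an integer, Theorems 2 and 4(a) determine the best possible defense at fidelity $s$. Superposing $1/s^2$ shuffled copies of the graph is asymptotically optimal, and the publisher gains nothing from the attacker's being limited to polynomial time.

The results are asymptotic, the constants are large, and we have not tested the algorithms on data. The main open question is whether the condition $s^4\kappa>1$ can be weakened to $s^2\kappa>1$, or whether deliberate editing is more powerful than that would allow. It would also be useful to treat overlapping communities and heavy-tailed degrees.
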